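\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{The Matrix-Vector Complexity of Robust MDPs with\\
Ellipsoidal, $\ell_q$ and Power-Growth Divergence Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov Decision Process (MDP) can be solved without ever forming its transition
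kernel, since Value Iteration only multiplies the kernel by vectors. We determine
how many such products are needed for two broad families of $s$-rectangular
robust MDPs. Let $A\ge2$ be the number of actions, $H\ge2$ the effective horizon
and $\epsilon$ the accuracy, and let each state have uncertainty radius $\alpha$
or $0$. The following bounds are tight up to logarithmic factors when there are
enough states and $\epsilon$ is below an inverse polynomial in $H$. Ellipsoidal
sets with $\alpha/A$ below a constant require
$\min\{H^4\epsilon^{-2},\sqrt{A/\alpha}\,H^2\epsilon^{-1}\}$ products. We obtain
the corresponding rate for every $\ell_q$ ball with $1<q<\infty$; it changes form
at $q=3/2$. For fixed $\alpha$ and $A$, a $\phi$-divergence that is finite on a
neighborhood of $[0,1]$ in $\R_+$ and satisfies a power-growth condition requires
$\min\{n:\phi^{-1}(n)\le\epsilon n^2/H^2\}$ products. This is
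$(H^2/\epsilon)^{2/3}$ for $\chi^2$ sets. The lower bounds apply to all adaptive
randomized algorithms, and the upper bounds are polylogarithmic in the number of
states $S$. In contrast, ellipsoids that are not aligned with the axes can require
$\Omega(S/\log^2S)$ products at constant accuracy.
\end{abstract}

\section{Introduction}

We study robust MDPs with $S$ states, $A$ actions, costs in $[0,1]$ and discount
factor $\lambda=1-1/H$. A decision maker selects a randomized policy $x$ to
minimize the discounted cost, and an adversary selects the transition kernel $y$
from an uncertainty set around a nominal kernel $y^0$ \cite{Iyengar,Nilim,WKR}.
When the set is $s$-rectangular, the optimal value is the fixed point of a robust
Bellman operator.

Grand-Cl\'ement and Kroer \cite{GCK} asked how to make this computation scale.
Their first-order method solves ellipsoidal instances with close to
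$A^2S^3\epsilon^{-1}$ operations and stores $O(AS^2)$ numbers. Specialized Bellman
updates have since reduced the cost for several sets to $\Ot(AS^2)$ per update
\cite{HPW22,HPW26}, which is the cost of a nominal update with an explicit dense
kernel.

Large models, however, often have an implicit kernel. In inventory problems it is
a convolution, and in systems with independent components it is a Kronecker
product. A product $u\mapsto y^0u$ then takes $\Ot(AS)$ operations, although $y^0$
may have $AS^2$ nonzero entries. The nominal MDP is solved by $\Ot(H)$ products,
whatever the source of the structure. The robust algorithms above process each row
entry by entry, and so lose this advantage. We ask how many products with $y^0$ are
needed to solve the robust MDP.

Write $\delta=\epsilon/H^2$. Our results are the following.

\noindent\textbf{Ellipsoidal and $\ell_q$ sets.} For the ellipsoidal sets of
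\cite{GCK}, with radius $\alpha\le A$ or $0$ at each state, we give an algorithm
that uses $\Ot(\min\{\delta^{-2},\sqrt{A/\alpha}\,\delta^{-1}\}+H^3)$ products. We
prove that the first term is necessary when $\epsilon$ and $\alpha/A$ are below a
constant and $S$ is large. This settles the dependence on accuracy, horizon, radius
and number of actions when $\epsilon\le c/H$. We do the same for every $\ell_q$ ball
with $1<q<\infty$. The remaining work is $\Ot(AS)\poly(H/\epsilon)$, for every
radius. For the structured kernels above, the total time is thus nearly linear in
$AS$ when $H$ and $\epsilon$ are fixed.

\noindent\textbf{A formula for divergence sets.} Consider any $\phi$-divergence that
satisfies the finiteness and growth conditions of Assumption~\ref{ass:phi}. Up to
constants, the adversary can raise an event of nominal probability $u$ to
probability $\omega(u)=u\phi^{-1}(1/u)$. We show that this function determines the
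complexity: for $n\ge\poly(H)$ and up to logarithmic factors, the best accuracy
attainable with $n$ products is $H^2\omega(1/n)/n$. No smoothness of $\phi$ is
needed. The growth condition excludes the Kullback-Leibler (KL) and total variation
divergences, about which we make no claim.

\noindent\textbf{A limit for general ellipsoids.} Every axis-aligned ellipsoid,
however eccentric, can be handled with $\Ot(\delta^{-2})$ products. Rotated
ellipsoids can require $\Omega(S/\log^2S)$ products at constant accuracy, which is
almost as many as it takes to read the kernel.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Uncertainty set & Number of products\\
\midrule
Bounded likelihood ratio & $\delta^{-1/2}$\\
$\chi^2$ divergence & $\delta^{-2/3}$\\
Cressie-Read divergence of order $k>1$ & $\delta^{-k/(2k-1)}$\\
Ellipsoid ($q=2$) & $\min\{\delta^{-2},\ (A/\alpha)^{1/2}\delta^{-1}\}$\\
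$\ell_q$ ball, $3/2\le q<\infty$ & $\min\{\delta^{-2},\ (A/\alpha)^{1/(2q-2)}\delta^{-1}\}$\\
$\ell_q$ ball, $1<q\le3/2$ & $\min\{\delta^{-2},\ (A/(\alpha\delta))^{2/(2q-1)}\}$\\
\bottomrule
\end{tabular}
\caption{Matching upper and lower bounds, up to logarithmic factors, for
$\epsilon\le1/\poly(H)$ and under the hypotheses of Theorems~\ref{thm:lbq} and
\ref{thm:lbphi}.}
\end{table}

\noindent\textbf{Related work.} We review the closest results and the tools that we
borrow.

\noindent\textbf{Bellman updates and regularization.} Ho, Petrik and Wiesemann
\cite{HPW22,HPW26} separate the actions in an $s$-rectangular update by bisection.
Lemma~\ref{lem:couple} adapts this idea to inexact data. Derman, Geist and Mannor
\cite{DGM} and Kumar et al.\ \cite{Kumar} write norm-robust updates as nominal
updates plus a regularizer, so that one product per update suffices. Those
identities apply when the constraints $y\ge0$ are dropped or inactive.
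Theorem~\ref{thm:lbq} shows that no identity with polylogarithmically many products
can hold once these constraints are present. Robust factored MDPs \cite{SAP} place
the uncertainty on the factors, whereas our adversary need not respect the structure
of $y^0$.

\noindent\textbf{Oracle complexity.} Lower bounds for first-order methods are known
for bilinear saddle-point problems \cite{OX}, matrix games \cite{KS} and nominal
MDPs \cite{GGC}. We use Gaussian planting, as in the matrix-vector lower bounds of
\cite{SER}, and the determinant argument for online leverage scores of \cite{CMP}.

\noindent\textbf{Sketching and variance reduction.} Our algorithm uses the Count-Min
sketch \cite{CM} and recursive subsampling \cite{IW,BO}. Lemma~\ref{lem:hinge} is a
linear version of the one-dimensional hinge-loss summary of Andoni et al.\
\cite{ABLMW}. Linear quantile sketches are also used for distributionally robust
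search in \cite{MSV}. The proof of Proposition~\ref{prop:phi} uses the
representation of risk by integrated quantiles due to Kusuoka \cite{Kusuoka}. The
monotone, variance-reduced outer loop comes from Sidford et al.\ \cite{SWWY}.

\section{Preliminaries on Robust MDPs}

\noindent\textbf{Notation.} We assume $A\ge2$, $\lambda\in[1/2,1)$ and
$\epsilon\in(0,1]$. The simplex in $\R^S$ is $\Delta(S)$. The notation $\Ot$ hides
powers of $\log(SAH/\epsilon)$. Constants $c,C$ and the degrees of polynomials may
depend on the exponent $q$, or on $\phi$ and $\alpha$. ``With high probability''
means that the failure probability is at most $(SAH/\epsilon)^{-C}$, for any desired
$C$.

A policy is $\epsilon$-optimal if its worst-case cost is within $\epsilon$ of the
optimum from every state. From now on we divide all costs by $H$. Thus
$c_{sa}\in[0,1-\lambda]$, values lie in $[0,1]$, and the target accuracy is
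$\epsilon/H=H\delta$.

\noindent\textbf{Value Iteration.} Each state has a radius $\alpha_s\in\{0,\alpha\}$,
where $\alpha>0$. If $\alpha_s=0$, the state is \emph{certain} and $\PP_s$ contains
only the nominal rows. Otherwise
\[
\PP_s=\Big\{(y_{sa})_a\in\Delta(S)^A:\ \sum_aD(y_{sa},y^0_{sa})\le\alpha\Big\}.
\]
For a policy $x\in\Delta(A)^S$, let
\[
F^x(v)_s=\max_{y_s\in\PP_s}\sum_ax_{sa}(c_{sa}+\lambda y_{sa}^\top v),
\qquad F(v)_s=\min_{x_s\in\Delta(A)}F^x(v)_s .
\]
Both operators are monotone $\lambda$-contractions. Their fixed points are the
worst-case value $v^x$ and the optimal value $v^*$ \cite{WKR}. In particular,
$F^x(v)\le v$ implies $v^*\le v^x\le v$.

\noindent\textbf{Ellipsoidal and $\ell_q$ uncertainty sets.} For $1<q<\infty$, let
$D(y,p)=\|y-p\|_q^q/q$ and assume $\alpha\le A$. The case $q=2$ is the ellipsoidal
set of \cite{GCK}. Define
\begin{equation}\label{eq:Nq}
K=(A/\alpha)^{1/(q-1)},\qquad \gamma=\min\{q-1,\tfrac12\},\qquad
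N_q(\delta)=\min\big\{\delta^{-2},\,(K^\gamma/\delta)^{2/(2\gamma+1)}\big\}.
\end{equation}
Equivalently, $N_q(\delta)$ is the solution $n$ of
$n^{-1/2}\min\{1,K/n\}^\gamma=\delta$. Note that $N_q(\delta)\ge1/\delta$.

\noindent\textbf{Divergence uncertainty sets.} Here
$D(y,p)=\sum_jp_j\phi(y_j/p_j)$, and $y_j$ must vanish wherever $p_j$ does.

\begin{assumption}\label{ass:phi}
The function $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous,
$\phi(1)=0$, and $\phi$ is finite on $[0,z_0]$ for some $z_0>1$. For some
$\kappa>0$, the ratio $\phi(z)/z^{1+\kappa}$ is positive and nondecreasing for all
large $z$ (the value $+\infty$ is allowed).
\end{assumption}

Examples are $\phi(z)=(z-1)^2$, the Cressie-Read functions
$(z^k-kz+k-1)/(k(k-1))$ with $k>1$, and the convex indicator of $[0,z_0]$. Define
\[
\phi^{-1}(w)=\max\{z:\phi(z)\le w\},\qquad \omega(u)=u\,\phi^{-1}(1/u),\qquad
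N_\phi(\delta)=\min\{n\ge1\text{ integer}:\ \omega(1/n)/n\le\delta\}.
\]

\noindent\textbf{Access to the kernel.} The algorithm knows the costs, $\lambda$, $D$
and the radii. It learns about $y^0\in\R^{SA\times S}$ only through exact
\emph{products} $y^0u$ or $(y^0)^\top w$, with vectors of its choice. It
\emph{solves} an instance if it returns an $\epsilon$-optimal policy with
probability at least $2/3$. Our algorithm only uses products $y^0u$ with
$u\in[0,1]^S$. Our lower bounds allow both kinds of products and unlimited
computation.

\section{Matrix-Free Methods for Robust MDPs}

A product $y^0u$ applies the same linear measurement to every row $p=y^0_{sa}$. The
robust update needs a different nonlinear function of each row. We therefore use
products to build a short summary of all the rows at once, and evaluate the nonlinear
functions on the summaries. An accurate summary is built once per epoch. Within an
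epoch we only estimate changes, which requires much less accuracy.

\subsection{Sketching setup}

We start from the heavy-hitters guarantee of the dyadic Count-Min sketch.

\begin{lemma}[\cite{CM}]\label{lem:cm}
For $m\ge1$ and $\zeta\in(0,1/2)$, there is a random $0/1$ matrix with $d$ columns
and $m\polylog(dm/\zeta)$ rows with the following property. For each fixed
$z\in\R^d_+$, its product with $z$ can be decoded in time $m\polylog(dm/\zeta)$ into
a vector $\hat z$ with $O(m)$ nonzero entries such that, with probability at least
$1-\zeta$,
\[
0\le z_j-\hat z_j\le\min\{z_j,\|z\|_1/m\}\qquad\text{for all }j.
\]
\end{lemma}

The sketch of \cite{CM} lists all entries above $\|z\|_1/m$ and overestimates them by
at most $\|z\|_1/m$. Subtracting this amount and taking positive parts gives the form
above. We derive two summaries from it, with proofs in Appendix~\ref{app:sketch}. For
a row $p$, write $\pi_v(t)=\sum_jp_j(v_j-t)_+$.

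\begin{lemma}\label{lem:hinge}
Let $v\in[0,1]^S$ and let $n\ge1$ be an integer. With high probability, $\Ot(n)$
products give, for every row, the exact masses of the sets
$\{j:i/n\le v_j<(i+1)/n\}$ and an estimate of $\pi_v$ with error at most $n^{-2}$ on
all of $[0,1]$.
\end{lemma}

For a nondecreasing function $\Lambda\ge0$ and $m\ge1$, put
\[
E_m(\Lambda)=\sup_{0<z\le1}\Lambda(z)\min\Big\{\sqrt z,\frac1{m\sqrt z}\Big\}.
\]
If $\Lambda$ is a constant $r$, then $E_m(\Lambda)=r/\sqrt m$.

\begin{lemma}\label{lem:sum}
There is a random choice of $\Ot(m)$ products with the following property. Fix a row
$p$ and Lipschitz functions $g_1,\dots,g_S$ on $[0,1]$ with $g_j(0)=0$ and
$|g_j'|\le\Lambda$. With high probability, the products and $\Ot(m)$ function
evaluations give $\sum_jg_j(p_j)$ with error at most $E_m(\Lambda)$.
\end{lemma}

\subsection{Sketched Value Iteration}

For an uncertain state $s$, a vector $v\in[0,1]^S$ and $\beta\ge0$, define
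\[
W_{sa}(\beta)=\max_{y\in Y_{sa}}
\big\{\beta(c_{sa}+\lambda y^\top v)-D(y,y^0_{sa})/\alpha\big\}.
\]
We take $Y_{sa}=\Delta(S)$ for $\ell_q$ sets, and
$Y_{sa}=\{y\in\Delta(S):D(y,y^0_{sa})\le\alpha\}$ for divergence sets. For
$\eta\in(0,1]$, let $\mathcal B_\eta$ consist of the numbers $(\eta/A)(1+\eta)^i$,
$i\ge0$, up to the first one that is at least $1/\eta$. It has $\Ot(1/\eta)$
elements. An \emph{$\eta$-table at $v$} is a list of estimates with
\[
|\widehat W_{sa}(\beta)-W_{sa}(\beta)|\le\eta(\beta+1/A)
\quad\text{for all uncertain }s,\text{ all }a\text{ and all }\beta\in\mathcal B_\eta .
\]
The term $1/A$ tolerates a larger relative error on rarely played actions. This is
what gives the sharp dependence on $A/\alpha$. The next lemma is proved in
Appendix~\ref{app:main}.

\begin{lemma}\label{lem:couple}
From an $\eta$-table at $v$ and the product $y^0v$, one can compute in
$\Ot(SA/\eta)$ operations a policy $x'$ and a vector $f$ such that
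$F^{x'}(v)\le f\le F(v)+11\eta\one$.
\end{lemma}

\begin{algorithm}[h]
\caption{Sketched Value Iteration}\label{alg}
\begin{algorithmic}[1]
\State Set $v=\one$ and $r=1$, and let $x$ be any policy.
\While{$r>H\delta$}
\State Set $v^0=v$ and $\eta=r/(44H)$. Build the base summary at $v^0$.
\For{$\lceil H\log4\rceil$ iterations}
\State Compute an $\eta$-table at $v$ from the base summary and a fresh correction.
\State Compute $(x',f)$ by Lemma~\ref{lem:couple}.
\State For every $s$ with $f_s<v_s$, set $v_s=f_s$ and $x_s=x'_s$.
\EndFor
\State Set $r=r/2$.
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Tractable summaries for Algorithm~\ref{alg}}

In the next two propositions, $0<\eta\le r\le1$, and $v^0,v\in[0,1]^S$ satisfy
$\|v-v^0\|_\infty\le r$. The base summary is built before $v$ is known, and $v$ may
depend on it. The proofs are in Appendices~\ref{app:q} and \ref{app:phi}.

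\begin{proposition}\label{prop:q}
For $\ell_q$ sets, a base summary of $\Ot(N_q(\eta))$ products and a correction of
$\Ot((r/\eta)^2)$ products give an $\eta$-table at $v$ with high probability.
\end{proposition}

\begin{proposition}\label{prop:phi}
Under Assumption~\ref{ass:phi}, a base summary of
$\Ot(N_\phi(\eta)+(r/\eta)^{1+1/\kappa})$ products and a correction of
$\Ot((r/\eta)^{4+2/\kappa})$ products give an $\eta$-table at $v$ with high
probability.
\end{proposition}

\subsection{Complexity of Algorithm~\ref{alg}}

Since $r/\eta=44H$, only the base summaries depend polynomially on $\epsilon$. The
following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:ub}
With high probability, Algorithm~\ref{alg} returns an $\epsilon$-optimal policy. With
$\delta=\epsilon/H^2$, it uses
\begin{itemize}
\item $\Ot(N_q(\delta)+H^3)$ products for $\ell_q$ sets with $1<q<\infty$ and
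$\alpha\le A$;
\item $\Ot(N_\phi(\delta)+H^{5+2/\kappa})$ products for divergence sets under
Assumption~\ref{ass:phi}.
\end{itemize}
The remaining work consists of $\Ot(SA)\poly(H/\epsilon)$ steps. For $\ell_q$ sets a
step is an arithmetic operation or a real power. For divergence sets it may also be a
convex program of size $\poly(H/\epsilon)$.
\end{theorem}

\begin{remark}\label{rem:weights}
Suppose that $D(y,p)=\sum_j\sigma_{saj}|y_j-p_j|^q/q$, with arbitrary known positive
weights. Then $\Ot(\delta^{-2})$ products suffice, uniformly in the weights and the
radius; see the end of Appendix~\ref{app:q}.
\end{remark}

\section{Lower Bounds}

The leading terms of Theorem~\ref{thm:ub} cannot be improved. The results of this
section hold for all adaptive randomized algorithms.

\begin{theorem}\label{thm:lbq}
For every $1<q<\infty$ there is $c>0$ such that the following holds. Let $A\ge2$,
$H\ge2$, $\alpha\le cA$ and $\epsilon\le c$. There is $S\le\poly(K/\delta)$ such that
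solving all $\ell_q$ instances with these parameters requires
$N_q(\delta)/\polylog(1/\delta)$ products.
\end{theorem}

\begin{theorem}\label{thm:lbphi}
Fix $\phi$ satisfying Assumption~\ref{ass:phi}, $\alpha>0$ and $A\ge2$. There are
$c,C>0$ such that the following holds for all $H\ge2$ and $\epsilon\le cH^{-C}$.
There is $S=O(N_\phi(\delta)^2)$ such that solving all divergence instances with
these parameters requires $cN_\phi(\delta)/\log^3(1/\delta)$ products.
\end{theorem}

\begin{theorem}\label{thm:rot}
Let $A=\alpha=H=2$ and $\epsilon=1/200$. At state $s$, let
$D(y,p)=(y-p)^\top Q_s(y-p)$ for a known positive definite matrix $Q_s$. For
infinitely many $S$, there are matrices $Q_s$ for which solving all instances
requires $\Omega(S/\log^2S)$ products.
\end{theorem}

Each proof hides a small change in one row of a random kernel. The change that
matters points in a different direction for different rows, so a few common
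measurements cannot detect all of them. For $\ell_q$ sets, the adversary falls just
short of the budget needed to delete all transitions to zero-cost states, and the
change makes the deletion affordable. For divergence sets, the change adds mass to a
successor that is slightly worse than the current state. In both cases the process
returns to the modified row about $H$ times, which gives the second factor of $H$ in
$\delta$. The common argument is in Appendix~\ref{app:plant}, and the constructions
are in Appendices~\ref{app:lbq}--\ref{app:rot}.

\begin{remark}
The instances of Theorem~\ref{thm:lbq} use both certain and uncertain states, and we
do not claim the same bound when every state has the same positive radius. The lower
bounds concern access through products, so additional access to a particular kernel
may help. We have not determined the best additive term in $H$ in
Theorem~\ref{thm:ub}, which matters when $\epsilon$ is large.
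\end{remark}

\appendix

\section{Proofs of Lemmas~\ref{lem:hinge} and \ref{lem:sum}}\label{app:sketch}

We apply Lemma~\ref{lem:cm} to linear images of $p$, with the same linear map for all
rows. Each measurement therefore costs one product.

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
The masses take $n+1$ products. Round $v$ down to multiples of $1/(2n^2)$ and call
the result $v'$, so that $|\pi_v-\pi_{v'}|\le1/(2n^2)$. Compute $\pi_{v'}(i/n)$ for
$0\le i\le n$ with $n+1$ more products.

Arrange the possible values of $v'$ in a dyadic tree with $L=O(\log n)$ levels. Apply
Lemma~\ref{lem:cm} with $m=2nL$ to the vector of block masses on each level. The tail
mass $T(t)=\sum_{j:v'_j>t}p_j$ is a sum of at most $L$ block masses, so it is known
within $1/(2n)$ for all $t$. With $t^+=\lceil nt\rceil/n$, we have
\[
\pi_{v'}(t)=\pi_{v'}(t^+)+\int_t^{t^+}T(w)\,dw .
\]
Hence $\pi_{v'}(t)$ is known within $1/(2n^2)$.
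\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We write $E_m=E_m(\Lambda)$ and first check that
\begin{equation}\label{eq:scale}
E_{Bm}\le E_m/\sqrt B\qquad\text{for }B\ge1.
\end{equation}
A point $z\ge1/m$ contributes at most $E_m/B$ to the supremum defining $E_{Bm}$. A
point $z<1/m$ contributes at most $\Lambda(1/m)/\sqrt{Bm}\le E_m/\sqrt B$.

\paragraph{The estimator.} Let $L=\lceil\log_2S\rceil+5$ and $I_0=\{1,\dots,S\}$.
Obtain $I_{\ell+1}$ by keeping each element of $I_\ell$ independently with
probability $1/2$. For $j\in I_\ell$, let $\sigma^\ell_j=-1$ if $j$ is kept and
$\sigma^\ell_j=1$ otherwise. The sums $X_\ell=\sum_{j\in I_\ell}g_j(p_j)$ satisfy
$X_\ell-2X_{\ell+1}=\sum_{j\in I_\ell}\sigma_j^\ell g_j(p_j)$. With probability at
least $31/32$ the set $I_L$ is empty, and then
\begin{equation}\label{eq:tele}
X_0=\sum_{\ell<L}2^\ell\sum_{j\in I_\ell}\sigma_j^\ell g_j(p_j).
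\end{equation}
Apply Lemma~\ref{lem:cm} to the restriction of $p$ to each $I_\ell$, with parameter
$32Lm$, failure probability $1/(32L)$ and independent randomness. Call the result
$\hat p^\ell$. The estimator is \eqref{eq:tele} with $\hat p_j^\ell$ in place of
$p_j$. It has $\Ot(m)$ nonzero terms, because $g_j(0)=0$.

\paragraph{The error.} By Markov's inequality,
$\sum_{j\in I_\ell}p_j\le32L2^{-\ell}$ except with probability $1/(32L)$. Suppose that
this holds and that the sketch on level $\ell$ succeeds. Then
$0\le p_j-\hat p_j^\ell\le\min\{p_j,1/(2^\ell m)\}$ for $j\in I_\ell$, and so
\[
|g_j(p_j)-g_j(\hat p_j^\ell)|^2\le\Lambda(p_j)^2\min\{p_j,1/(2^\ell m)\}^2
\le p_jE_{2^\ell m}^2\le2^{-\ell}p_jE_m^2 .
\]
Given $I_\ell$ and $\hat p^\ell$, the signs $\sigma^\ell_j$ are independent and
uniform. The error on level $\ell$ thus has conditional mean zero and variance at most
$32LE_m^2$. It exceeds $32LE_m$ with probability at most $1/(32L)$. A union bound
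gives total error at most $32L^2E_m$ with probability at least $7/8$. To finish,
replace $m$ by $(32L^2)^2m$, use \eqref{eq:scale}, and take the median of
logarithmically many independent copies.
\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
At a certain state, $y^0v$ gives the exact update. Fix an uncertain state and drop the
index $s$. Each $W_a$ is nonnegative and $1$-Lipschitz, because
$0\le c_a+\lambda y^\top v\le1$. Let
$\overline W_a(\beta)=\widehat W_a(\beta)+\eta(\beta+1/A)\ge W_a(\beta)$. For
$\beta\in\mathcal B_\eta^A$, put
\[
U(\beta)=\Big(1+\sum_a\overline W_a(\beta_a)\Big)\Big/\|\beta\|_1 .
\]
Every $y\in\PP_s$ satisfies
$\sum_a\beta_a(c_a+\lambda y_a^\top v)\le1+\sum_aW_a(\beta_a)$. Therefore
$x'=\beta/\|\beta\|_1$ satisfies $F^{x'}(v)_s\le U(\beta)$.

Let $x^*$ attain $F(v)_s$. The nominal rows satisfy the budget constraint strictly, so
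there is a multiplier $\mu\ge0$ with
\[
F(v)_s=\mu+\sum_a\max_{y\in Y_a}
\{x_a^*(c_a+\lambda y^\top v)-\mu D(y,y^0_a)/\alpha\}.
\]
Replacing $\mu$ by $\mu+\eta$ raises the right side by at most $\eta$. For
$\beta^*=x^*/(\mu+\eta)$, this gives
\[
1+\sum_aW_a(\beta_a^*)\le(F(v)_s+\eta)\|\beta^*\|_1 .
\]
In particular $\|\beta^*\|_1\ge1/2$. Each $\beta^*_a$ is at most $1/\eta$, so we can
round it up to a point $\beta_a\in\mathcal B_\eta$, which moves it by at most
$\eta(\beta_a+1/A)$. Then
$\overline W_a(\beta_a)\le W_a(\beta^*_a)+3\eta(\beta_a+1/A)$, and hence
$U(\beta)\le F(v)_s+10\eta$.

Finally, $\min U\le\theta$ holds if and only if
$1+\sum_a\min_{\beta\in\mathcal B_\eta}(\overline W_a(\beta)-\theta\beta)\le0$.
Bisection on $\theta\in[0,11]$ finds $\beta$ with $U(\beta)\le\min U+\eta$. We set
$f_s=U(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Suppose that all the tables computed so far are correct. We claim that $F^x(v)\le v$
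at all times. This is true for $v=\one$. An iteration replaces $v$ by a vector
$v^+\le v$. At an updated state, $F^{x'}(v^+)_s\le F^{x'}(v)_s\le f_s=v_s^+$. At any
other state, $F^x(v^+)_s\le F^x(v)_s\le v_s=v^+_s$. This proves the claim, and so
$v^*\le v^x\le v$.

Assume that an epoch starts with $\|v^0-v^*\|_\infty\le r$, as the first one does.
Throughout the epoch $v^*\le v\le v^0$. Thus $\|v-v^0\|_\infty\le r$, and
Propositions~\ref{prop:q} and \ref{prop:phi} apply to the next table. Since
$v^+\le F(v)+11\eta\one$, we have
\[
\|v^+-v^*\|_\infty\le\lambda\|v-v^*\|_\infty+(1-\lambda)r/4 .
\]
After $\lceil H\log4\rceil$ iterations the error is at most $r/4+r/4$. By induction,
the output satisfies $v^x\le v^*+H\delta\one$.

There are $O(\log(H/\epsilon))$ epochs, each with $\eta\ge\delta/44$ and $O(H)$
corrections. Dividing $\delta$ by a constant multiplies $N_q$ and $N_\phi$ by at most
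a constant; for $N_\phi$ this follows from Lemma~\ref{lem:omega}(i) below. The product
counts follow, and a union bound over the tables gives the success probability. The
cost of computing the tables is accounted for in the next two appendices.
\end{proof}

\section{Proof of Proposition~\ref{prop:q}}\label{app:q}

In this appendix and the next, it is enough to obtain errors of order $\eta$, since we
can run the summaries with $\eta$ divided by a constant.

\paragraph{Dual formulation.} Fix a row $p$ and $\beta\in\mathcal B_\eta$, and put
$\tau=1/(\alpha\beta\lambda)$. Then $W_{sa}(\beta)=\beta c_{sa}+\beta\lambda\psi$,
where $\psi=\max_{y\in\Delta(S)}\{y^\top v-\tau D(y,p)\}$. It suffices to estimate
$\psi$ within $O(\eta)(1+\tau\alpha/A)$. Dualizing the constraint $\sum_jy_j=1$ gives
\begin{equation}\label{eq:dual}
\psi=\min_{\nu}\Big\{\nu+\sum_jh(p_j,v_j-\nu)\Big\},\qquad
h(z,u)=\max_{y\ge0}\Big\{yu-\frac\tau q|y-z|^q\Big\}.
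\end{equation}
The inner maximizer is $y=(z+\operatorname{sign}(u)(|u|/\tau)^{1/(q-1)})_+$.
Considering the cases $y>0$ and $y=0$ shows that
\[
\partial_zh(z,u)=\max\{u,-\tau z^{q-1}\}.
\]
The derivative in $\nu$ of the objective in \eqref{eq:dual} is $1-\sum_jy_j$. It is
nonpositive at $\nu=0$, nonnegative at $\nu=1$, and never larger than $1$. So there is
a minimizer in $[0,1]$, and rounding it up to a grid of mesh $\eta$ costs at most
$\eta$.

\paragraph{Decomposition.} Fix $\nu$ on the grid, and let $u_j=v_j-\nu$ and
$u_j^0=v_j^0-\nu$. Then
\begin{equation}\label{eq:four}
\sum_jh(p_j,u_j)=\sum_jh(0,u_j)+\pi_{v^0}(\nu)+\sum_jg_j(p_j)+\sum_j\tilde g_j(p_j),
\end{equation}
where $g_j(0)=\tilde g_j(0)=0$ and
\[
g_j'(z)=\max\{u_j^0,-\tau z^{q-1}\}-(u_j^0)_+,\qquad
\tilde g_j'(z)=\max\{u_j,-\tau z^{q-1}\}-\max\{u^0_j,-\tau z^{q-1}\}.
\]

\paragraph{Estimating the four terms.} The first term of \eqref{eq:four} does not
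depend on the row. We compute it once for each pair $(\tau,\nu)$.

Lemma~\ref{lem:hinge} gives the second term within $\eta$ from $\Ot(\eta^{-1/2})$
products.

For the third term, let $\Lambda(z)=\min\{1,(Kz)^{q-1}\}$. Since $K^{q-1}=A/\alpha$,
\[
|g_j'(z)|\le\min\{1,\tau z^{q-1}\}\le(1+\tau\alpha/A)\Lambda(z).
\]
We have $\Lambda(z)\le\min\{1,(Kz)^\gamma\}$. Because $\gamma\le1/2$, the function
$z^\gamma\min\{\sqrt z,1/(m\sqrt z)\}$ attains its maximum at $z=1/m$. Hence
$E_m(\Lambda)\le m^{-1/2}\min\{1,K/m\}^\gamma$. Lemma~\ref{lem:sum} with
$m=N_q(\eta)$ therefore gives error at most $\eta(1+\tau\alpha/A)$.

The second and third terms do not involve $v$, and their estimates form the base
summary. For the fourth term, $|\tilde g_j'|\le r$. A fresh application of
Lemma~\ref{lem:sum} with $m=(r/\eta)^2$ gives error at most $\eta$. A union bound over
the rows and the $\Ot(\eta^{-2})$ pairs $(\tau,\nu)$ completes the proof. The work is
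$\Ot(SA)\poly(1/\eta)$. \qed

\medskip
For Remark~\ref{rem:weights}, replace $\tau$ by $\tau\sigma_{saj}$ in coordinate $j$.
The first term of \eqref{eq:four} still needs no product, and the bounds $|g_j'|\le1$
and $|\tilde g_j'|\le r$ still hold. Thus $m=\eta^{-2}$ suffices for the third term,
and the total is $\Ot(\delta^{-2}+H^3)=\Ot(\delta^{-2})$.

\section{Proof of Proposition~\ref{prop:phi}}\label{app:phi}

\begin{lemma}\label{lem:omega}
Under Assumption~\ref{ass:phi}, the following hold for $u\in(0,1]$.
\begin{enumerate}
\item[(i)] $\omega(u)$ is nondecreasing, and $\omega(u)/u$ is nonincreasing and at
least $1$.
\item[(ii)] For $b>0$, we have
$\min\{1,b\}\omega(u)\le u\phi^{-1}(b/u)\le\max\{1,b\}\omega(u)$. If $D(y,p)\le b$,
a set of $p$-mass at most $u$ has $y$-mass at most $\max\{1,b\}\omega(u)$.
\item[(iii)] $\omega(u/B)\le CB^{-\kappa/(1+\kappa)}\omega(u)$ for $B\ge1$. In
particular, $\omega(u)=O(u^{\kappa/(1+\kappa)})$.
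\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi^{-1}$ is concave, nondecreasing and at least $1$ on $[0,\infty)$.
This gives (i) and the first part of (ii). If a set has $p$-mass $u$ and $y$-mass $z$,
then $u\phi(z/u)\le D(y,p)$ by Jensen's inequality and $\phi\ge0$. This gives the
second part.

For (iii), let $z_1$ be a point beyond which $\phi(z)/z^{1+\kappa}$ is nondecreasing.
Put $z=\max\{z_1,2\phi^{-1}(1/u)\}\le C\phi^{-1}(1/u)$. Then $\phi(z)>1/u$, so
$\phi(B^{1/(1+\kappa)}z)>B/u$. Thus $\phi^{-1}(B/u)\le B^{1/(1+\kappa)}z$.
\end{proof}

Fix a row $p$, and let $\rho(b)=\max\{y^\top v:y\in\Delta(S),\ D(y,p)\le b\}$. Since
$W_{sa}(\beta)=\max_{0\le b\le\alpha}\{\beta(c_{sa}+\lambda\rho(b))-b/\alpha\}$, it
suffices to approximate $\rho$ within $O(\eta)$ on $[0,\alpha]$. We do this by
replacing the law of $v$ under $p$ with a law on few points.

\paragraph{Integrated quantiles.} Let $Q_v$ be the nonincreasing quantile function of
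$v$ under $p$, and let
\begin{equation}\label{eq:lorenz}
\LL_v(u)=\int_0^uQ_v=\min_{t\in[0,1]}\{tu+\pi_v(t)\}.
\end{equation}
Then $\rho(b)$ is the maximum of $\int_0^1\ell\,Q_v$ over nonincreasing step functions
$\ell\ge0$ with $\int\ell=1$ and $\int\phi(\ell)\le b$. Indeed, sort the states by
decreasing value and give state $j$ an interval of length $p_j$. A feasible $y$ defines
the step function $y_j/p_j$, whose nonincreasing rearrangement has an objective at
least as large. Conversely, integrating $\ell$ over these intervals gives a feasible
$y$, by Jensen's inequality.

The admissible functions $\ell$ do not depend on $p$ or $v$. Write
$\ell=\sum_im_i\one_{[0,u_i)}$ with $m_i\ge0$. For $b\le\alpha$ and $w\in(0,1]$, we have
\begin{equation}\label{eq:mix}
\int\ell\,Q_v=\sum_im_i\LL_v(u_i),\qquad\sum_im_iu_i=1,\qquad
\sum_im_i\min\{u_i,w\}=\int_0^w\ell\le C\omega(w).
\end{equation}
The last inequality follows from Jensen's inequality, as in
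Lemma~\ref{lem:omega}(ii).

\paragraph{Estimating $\LL_v$.} By Lemma~\ref{lem:omega}(iii), we can choose
$u_0=c(\eta/r)^{1+1/\kappa}$ with $r\omega(u_0)\le\eta$. Let
$n=\max\{N_\phi(\eta),\lceil1/u_0\rceil\}$ and $h=1/n$. Then $h\le u_0$ and
$h\omega(h)\le\eta$.

The base summary is that of Lemma~\ref{lem:hinge} at $v^0$. The exact masses give
$Q_{v^0}$ within $h$, and hence $\LL_{v^0}(u)$ within $hu$. The objective in
\eqref{eq:lorenz} is $1$-Lipschitz in $t$, so minimizing its estimate over a grid of
mesh $h^2$ gives $\LL_{v^0}(u)$ within $2h^2$. Thus $\LL_{v^0}(u)$ is known within
$2h\min\{u,h\}$. For $u\le u_0$ we use this as our estimate of $\LL_v(u)$, which adds
an error of at most $ru$.

For $u>u_0$ we use the correction. Apply Lemma~\ref{lem:sum} with
$m=(r/(\eta u_0))^2$ to the functions
\[
g_j(z)=z\big[(v_j-t)_+-(v_j^0-t)_+\big],\qquad|g_j'|\le r,
\]
for each $t$ in a grid of mesh $\eta u_0$. This gives $\pi_v(t)-\pi_{v^0}(t)$ within
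$\eta u_0$. By \eqref{eq:lorenz}, we obtain $\LL_v(u)$ within $h^2+2\eta u_0$. In both
ranges of $u$, the error is at most
\[
e(u)=2h\min\{u,h\}+r\min\{u,u_0\}+2\eta u .
\]

\paragraph{A small surrogate.} Take an integer $J=\poly(1/\eta)$ with
$\omega(1/J)\le\eta$. Find $1\ge z_1\ge\dots\ge z_J\ge0$ such that
$(z_1+\dots+z_i)/J$ is within $e(i/J)$ of our estimate of $\LL_v(i/J)$, for every $i$.
This linear program is feasible, because the averages of $Q_v$ over consecutive
intervals of length $1/J$ solve it. Let $\widetilde\LL$ and $\tilde\rho$ be the
functions associated with the uniform law on $z_1,\dots,z_J$.

Since $e$ is concave, $\widetilde\LL$ is within $2e$ of the piecewise linear
interpolant of $\LL_v$ at the points $i/J$. This interpolant is within
$\min\{u,1/J\}$ of $\LL_v(u)$, because both functions have slopes in $[0,1]$. By
\eqref{eq:mix}, for all $b\le\alpha$,
\[
|\tilde\rho(b)-\rho(b)|
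=O\big(h\omega(h)+r\omega(u_0)+\eta+\omega(1/J)\big)=O(\eta).
\]
Each entry of the table is now the value of a convex program with $J$ variables. A
union bound over the rows and the grid points completes the proof. \qed

\section{A testing lemma}\label{app:plant}

The three lower bounds share the following ingredients. In each, $n$ is large and
$\Gamma=\log n$.

\paragraph{Anchors and repeated actions.} An \emph{anchor of value $z$} is a certain
absorbing state with cost $(1-\lambda)z$. At each uncertain state, all $A$ actions have
the same cost $c_s$ and the same nominal row $p$. With $\bar\alpha=\alpha/A$, we then
have
\begin{equation}\label{eq:rep}
F(v)_s=c_s+\lambda\max\{y^\top v:y\in\Delta(S),\ D(y,p)\le\bar\alpha\}.
\end{equation}
Indeed, the adversary can use the same $y$ for every action. Conversely, against the
uniform policy only the average of its rows matters, and this average is feasible in
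\eqref{eq:rep} by convexity.

\paragraph{Hidden rows.} There are independent standard Gaussian matrices
$G^t\in\R^{R\times n}$, called blocks, and known diagonal matrices $\Sigma_t$. Row $i$
of block $t$ defines a \emph{hidden row} of the kernel, used by one or more uncertain
states. Its masses on a fixed set of anchors are a known vector plus a fixed linear
image of $\Sigma_tG^t_i$, with the same linear map for all rows. The remaining mass
follows a known distribution. All other rows are known. To \emph{plant} $(t,i)$ is to
add a specified vector $\mu_{ti}$ to $G^t_i$.

Each construction has a \emph{good event}, defined in terms of the unplanted matrices,
of probability at least $0.99$. It includes the condition that all their entries are at
most $\Gamma/2$ in absolute value. On this event, the kernel is valid with or without
one planted row. We will exhibit known thresholds $\theta_{ti}\in[0,1]$ such that, on
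the good event, a state $s$ that uses row $(t,i)$ satisfies
\begin{equation}\label{eq:gap}
v_s^*\le\theta_{ti}-16H\delta\ \text{ without planting},\qquad
v_s^*\ge\theta_{ti}+16H\delta\ \text{ if $(t,i)$ is planted}.
\end{equation}

\paragraph{Test states.} Each instance also has, for every hidden row, a certain
\emph{test state} of cost zero. Its first action leads to $s$ or to an anchor of value
$0$, each with probability $1/2$. Its other actions lead to an anchor of value
$\theta_{ti}/2$. Test states and these anchors have value at most $1/2$. Under
\eqref{eq:gap}, the optimal values of the two kinds of action differ by at least
$4H\delta$. An $\epsilon$-optimal policy therefore gives the first action probability
at least $3/4$ without planting, and at most $1/4$ if $(t,i)$ is planted.

\paragraph{What the products reveal.} We give the algorithm all the vectors
$G^t\Sigma_t\one$ for free. In our constructions they determine the remaining mass of
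every hidden row. A product $y^0u$ is then determined by the vectors $G^t\Sigma_tu'$,
for a single known $u'\in\R^n$. A transposed product is determined by vectors
$(G^t)^\top w_t$, with one known $w_t$ per block. We reveal all these vectors. After $m$
products, let $U$ be the span of $\one$ and the vectors $u'$, and let $V_t$ be the span
of the vectors $w_t$. Then $\dim U\le m+1$ and $\dim V_t\le m$. We write $\Pi$ for
orthogonal projections.

\begin{lemma}\label{lem:test}
Suppose that \eqref{eq:gap} holds and that an algorithm solves every valid instance
with at most $m$ products. Then every hidden row satisfies
\[
\mathbb E\big[\|\Pi_{\Sigma_tU}\,\mu_{ti}\|^2
+\|\mu_{ti}\|^2\,\|\Pi_{V_t}e_i\|^2\big]\ge1/4,
\]
where the expectation is taken without planting.
\end{lemma}

\begin{proof}
On invalid kernels, stop the algorithm after $m$ products. Let $P_0$ and $P_1$ be the
laws of its random seed and the revealed vectors, without planting and with $(t,i)$
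planted. Consider the event that the output gives the first action of the test state
probability at least $1/2$. It has probability at least $0.66$ under $P_0$ and at most
$0.34$ under $P_1$. By Pinsker's inequality, $\mathrm{KL}(P_0\|P_1)\ge1/8$.

Split the revealed vectors into scalar linear measurements of the blocks. Orthonormalize
them in order, discarding those that are linearly dependent on earlier ones. Given the
past, the next measurement $M$ returns an $N(0,1)$ variable under $P_0$. Under $P_1$ it
returns an $N(\langle M,e_i\mu_{ti}^\top\rangle,1)$ variable, where the matrix
$e_i\mu_{ti}^\top$ is placed in block $t$. By the chain rule, $2\,\mathrm{KL}(P_0\|P_1)$
is the expected squared norm of the projection of $e_i\mu_{ti}^\top$ onto
$\R^R\otimes\Sigma_tU+V_t\otimes\R^n$. This squared norm equals
\[
\|\Pi_{\Sigma_tU}\mu_{ti}\|^2
+\|\Pi_{V_t}e_i\|^2\,\|\mu_{ti}-\Pi_{\Sigma_tU}\mu_{ti}\|^2 ,
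\]
and the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lbq}}\label{app:lbq}

Here $\bar\alpha=K^{1-q}$. By the choice of $c$, both $K$ and $1/\delta$ exceed large
constants.

\paragraph{Parameters.} Let $n$ be a large prime, and let
$k_1=\lfloor n/\Gamma^{3/\gamma}\rfloor$. If $q\ge3/2$ and $K<k_1$, set
$k=\lceil K\rceil$. Otherwise set $k=k_1$. Define
\[
d=\lceil K/k\rceil,\qquad w=(n/k)^{1/2-\gamma},\qquad
b=\Gamma w\,(kd)^{1-q}\sqrt k/n .
\]
In all cases $1\le w\le\polylog(n)$ and $w\sqrt k\le\sqrt n$. Since $kd\ge K$, we get
$b\le\bar\alpha\Gamma/\sqrt n\le\bar\alpha/2$. We also have
\begin{equation}\label{eq:b}
b/\bar\alpha=\Gamma w\,(K/(kd))^{q-1}\sqrt k/n
\ \ge\ n^{-1/2}\min\{1,K/n\}^\gamma/\polylog(n).
\end{equation}
To check this, there are three cases. If $K\ge k_1$, then $kd\le2K$ and $k=k_1$. If
$K<k_1$ and $q\ge3/2$, then $d=1$, $K\le k\le2K$ and $\gamma=1/2$. If $K<k_1$ and
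$q<3/2$, then $d=1$, $k=k_1$ and $\gamma=q-1$.

For $n\le N_q(\delta)$, the right side of \eqref{eq:b} is at least
$\delta(N_q(\delta)/n)^{1/2}/\polylog(n)$. By Bertrand's postulate we can therefore
choose $n=N_q(\delta)/\polylog(1/\delta)$ such that
\begin{equation}\label{eq:bdelta}
b/(8q\bar\alpha)\ge128\,\delta .
\end{equation}

\paragraph{The hidden rows.} There is one block, with $\Sigma=I$ and $R=n(n-1)$. Index
its rows by the pairs $i=(i_1,i_2)\in\mathbb Z_n^2$ with $i_1\ne0$, and let
$B_i=\{i_1j+i_2\bmod n:1\le j\le k\}$. There are $n$ groups of $d$ anchors of value $0$.
Row $i$ spreads the mass
\[
p_{ij}=\frac15\Big(\frac{\one\{j\in B_i\}}k+\frac{1+G_{ij}/\Gamma}n\Big)
\]
evenly over group $j$. When $|G_{ij}|\le\Gamma/2$ for all $j$, these masses total at
most $1/2$, and each anchor receives at most $1/(kd)\le1/K$. The budget needed to delete
them is
\[
\Phi_i=\frac{d^{1-q}}q\sum_jp_{ij}^q\le\bar\alpha/2 .
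\]

Let $\overline\Phi$ be the mean of $\Phi_i$ when the Gaussians are clipped to
$[-\Gamma/2,\Gamma/2]$. It does not depend on $i$. After clipping, term $j$ of $\Phi_i$
ranges over an interval of length at most $(kd)^{1-q}/n$ if $j\in B_i$, and at most
$(nd)^{1-q}/n$ otherwise. The squares of these lengths sum to at most
\[
(kd)^{2-2q}\frac k{n^2}\big(1+(n/k)^{3-2q}\big)\le2b^2/\Gamma^2 .
\]
By Hoeffding's inequality and a union bound, $|\Phi_i-\overline\Phi|\le b$ for all $i$
with probability $1-o(1)$. We add this condition to the good event.

Let $\mu_i=-C_1\Gamma^2w\,\one_{B_i}/\sqrt k$, with $C_1=2\cdot10^q$. For $j\in B_i$,
planting lowers $p_{ij}$ by $C_1\Gamma w/(5n\sqrt k)$. This is at most $1/(10k)$ for
large $n$, so these masses stay above $1/(10k)$. Hence planting lowers $\Phi_i$ by at
least
\[
k\cdot(10kd)^{1-q}\cdot\frac{C_1\Gamma w}{5n\sqrt k}=4b .
\]

\paragraph{Calibrating the budget.} Let $\bar z=(8q)^{1/(q-1)}/K$, which is at most
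$1/4$. Add $\lceil1/(4\bar z)\rceil$ further anchors of value $0$, and let every hidden
row put mass $z$ on each of them. For $z=\bar z$, deleting this mass costs at least
$\bar z^{q-1}/(4q)=2\bar\alpha$. So we can choose $z\le\bar z$ such that it costs exactly
$\bar\alpha-\overline\Phi+2b\in[0,2\bar\alpha]$. These anchors carry total mass at most
$1/2$.

Let $Z$ be the set of all the anchors introduced in this appendix. Deleting all the mass
on $Z$ costs at least $\bar\alpha+b$ for an unplanted row, and at most $\bar\alpha-b$ for
a planted row.

Each hidden row is used by $M=\lceil b^{-1/(q-1)}\rceil$ uncertain states of cost
$1-\lambda$, and spreads its remaining mass evenly over those $M$ states. By
\eqref{eq:bdelta}, the total number of states is $\poly(K/\delta)$.

\paragraph{The values.} Suppose that row $i$ is planted. The adversary can delete the
mass on $Z$ and spread it over the $M$ states of that row, at an additional cost of at
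most $M^{1-q}\le b$. The process then never leaves these states, so they have value $1$.

Now suppose that no row is planted. Let $p$ be a hidden row, viewed as a distribution on
states, and let $y$ be feasible in \eqref{eq:rep}. By convexity,
$|y_s-p_s|^q/q\ge p_s^q/q-p_s^{q-1}y_s$ for each $s\in Z$. Summing over $Z$ and using
$p_s\le\bar z$ gives
\[
\bar\alpha\ge\bar\alpha+b-\bar z^{q-1}\sum_{s\in Z}y_s,
\qquad\text{so}\qquad\sum_{s\in Z}y_s\ge\frac b{8q\bar\alpha}\ge128\delta .
\]
Let $\bar v$ be the largest value of an uncertain state. All other states have value at
most $1/2$. If $\bar v\ge1/2$, then $\bar v\le1-\lambda+\lambda(1-128\delta)\bar v$.
Since $\lambda\ge1/2$ and $128\delta\le1/H$, this gives $\bar v\le1-32H\delta$. The same
bound clearly holds if $\bar v<1/2$. Thus \eqref{eq:gap} holds with
$\theta_i=1-16H\delta$.

\paragraph{Counting products.} For a uniform $i$, each point belongs to $B_i$ with
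probability $k/n$. Each pair of distinct points belongs to $B_i$ with probability
$k(k-1)/(n(n-1))\le k^2/n^2$. The average of $\one_{B_i}\one_{B_i}^\top/k$ is therefore
at most $I/n+k\one\one^\top/n^2$ in the semidefinite order. Averaging
Lemma~\ref{lem:test} over $i$ gives
\[
\frac14\le C_1^2\Gamma^4w^2\Big(\frac{m+1}n+\frac kn+\frac mR\Big).
\]
The middle term tends to zero, because $w^2k/n=(k/n)^{2\gamma}\le\Gamma^{-6}$. Hence
$m=\Omega(n/(\Gamma^4w^2))$, which is $N_q(\delta)/\polylog(1/\delta)$. \qed

\section{Proof of Theorem~\ref{thm:lbphi}}\label{app:lbphi}

In this appendix the constants may also depend on $A$.

\paragraph{The hidden rows.} The function $\phi$ is finite at $0$ and continuous at $1$.
We can therefore fix $\sigma\in(0,1/2)$ such that
\begin{equation}\label{eq:sigma}
\sigma\phi(0)+\max\{\phi(z):1-\sigma\le z\le(1-\sigma)^{-1}\}\le\bar\alpha/2 .
\end{equation}
Let $u=\sigma/n$. By Lemma~\ref{lem:omega}(iii), there is $\xi=n^{-O(1)}$ with
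$\xi\le1/2$ and $\omega(\xi)\le u/n$.

There are anchors $j=1,\dots,n$ with values $j/n$, and blocks $t=1,\dots,n$ with $R=n$
rows each. Let $(\Sigma_t)_{jj}=1$ for $j\le t$, and $(\Sigma_t)_{jj}=\xi$ for $j>t$. Row
$(t,i)$ is used by one uncertain state $s$, of cost $(1-\lambda)(t-1)/n$. It puts mass
\[
p_j=\frac u2(\Sigma_t)_{jj}\big(1+G^t_{ij}/\Gamma\big)
\]
on anchor $j$, and the remaining mass on $s$ itself. Let $\mu_{ti}=2B\Gamma e_t$, for a
constant $B$ chosen below. On the good event, $p_t\le u$ without planting, and
$Bu\le p_t\le(B+1)u$ with planting. For large $n$, the anchors carry mass at most
$\sigma$ in both cases.

\paragraph{The values.} Write $g=v_s^*-(t-1)/n$. Anchors $j<t$ have value at most
$(t-1)/n$, and anchors $j>t$ have total nominal mass at most $\xi$. Without planting,
\eqref{eq:rep} and Lemma~\ref{lem:omega}(ii) give
$g\le\lambda(g_++C\omega(u)/n+C\omega(\xi))$. Since $\omega(\xi)\le\omega(u)/n$,
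\begin{equation}\label{eq:null}
g\le C_2H\omega(u)/n ,
\end{equation}
where $C_2$ does not depend on $B$.

With planting, let $z=p_t\,\phi^{-1}(\bar\alpha/(2p_t))$. By Lemma~\ref{lem:omega}, we
have $z\ge\min\{1,\bar\alpha/2\}\,\omega(Bu)$, and $z\le\min\{\sigma,1/H\}$ once
$n\ge CH^{1+1/\kappa}$. The adversary can put mass $z$ on anchor $t$ and mass $1-z$ on
$s$. Indeed, anchor $t$ then uses at most half of the budget, and \eqref{eq:sigma} bounds
the rest. Thus $g\ge\lambda(z/n+(1-z)g)$, which gives
\begin{equation}\label{eq:alt}
g\ge\frac{Hz}{4n}\ge c_2H\omega(Bu)/n ,
\end{equation}
where $c_2$ does not depend on $B$.

By Lemma~\ref{lem:omega}(iii), we can fix $B$ such that $c_2\omega(Bu)\ge2C_2\omega(u)$.
Since $\omega(u)\ge\sigma\omega(1/n)$, the bounds \eqref{eq:null} and \eqref{eq:alt}
differ by at least $C_2\sigma H\omega(1/n)/n$.

Take $n=\lfloor c_3(N_\phi(\delta)-1)\rfloor$ for a small constant $c_3$. The
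monotonicity of $\omega$ and the minimality of $N_\phi(\delta)$ give
$\omega(1/n)/n\ge\delta/c_3$. The difference is then at least $32H\delta$, which proves
\eqref{eq:gap}. Since $N_\phi(\delta)\ge\delta^{-1/2}$, the hypothesis on $\epsilon$
makes $n$ as large as we required.

\paragraph{Counting products.} Take a matrix whose columns are an orthonormal basis of
$U$, and let $a_1^\top,\dots,a_n^\top$ be its rows. Define
\[
M_t=\sum_{j\le t}a_ja_j^\top+\xi^2\sum_{j>t}a_ja_j^\top,\qquad
\ell_t=\|\Pi_{\Sigma_tU}e_t\|^2=a_t^\top M_t^{-1}a_t .
\]
The matrix determinant lemma gives
$\det M_{t-1}/\det M_t=1-(1-\xi^2)\ell_t\le e^{-(1-\xi^2)\ell_t}$. Since $M_0=\xi^2I$
and $M_n=I$, we obtain
\[
(1-\xi^2)\sum_{t=1}^n\ell_t\le2(m+1)\log(1/\xi).
\]
Averaging Lemma~\ref{lem:test} over $(t,i)$ now gives
$1/4\le O(\Gamma^2(m+1)\log n/n)$. Hence $m=\Omega(n/\log^3n)$. The instance has
$O(n^2)$ states. \qed

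\section{Proof of Theorem~\ref{thm:rot}}\label{app:rot}

Here $\bar\alpha=1$. There is one block, with $R=n$ and $\Sigma=I$. There are anchors
$0,1,\dots,n$ of value $0$ and an anchor $\star$ of value $1$. Row $i$ is used by one
uncertain state $s$ of cost zero. It puts mass $(1+G_{ij}/\Gamma)/(4n)$ on each anchor
$j\ge1$, and the rest on anchor $0$. Let $\mu_i=4\Gamma e_i$.

Choose $Q_s$ so that the ellipsoid $\{z:z^\top Q_sz\le1\}$ has the semi-axis
\[
d_i=\tfrac12(e_\star-e_0)+\tfrac1n(e_0-e_i),
\]
and all its other semi-axes have length $1/(100n)$. Every feasible $y$ in
\eqref{eq:rep} then has the form $p+\tau d_i+z$, with $|\tau|\le1$ and
$\|z\|_2\le1/(100n)$.

Without planting, $p_i\le3/(8n)$, so the constraint $y_i\ge0$ forces $\tau\le0.385$.
States of positive value then receive mass at most $0.1925+\sqrt S/(100n)$. This is at
most $1/5$ for large $n$, because $S=O(n)$. Thus $v_s^*\le1/10$.

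With planting, $p_i\ge1/n$ and $p_0\ge1/2$. So $p+d_i$ is feasible, and $v_s^*\ge1/4$.
Since $32H\delta=0.08$, condition \eqref{eq:gap} holds. Averaging Lemma~\ref{lem:test}
over $i$ gives $1/4\le16\Gamma^2(2m+1)/n$, and so $m=\Omega(S/\log^2S)$. \qed

\end{document}
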